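\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Exs}[Th]{Examples}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\proof}{\noindent{\bf Proof:~}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the price of anarchy in a queue with travel costs when the location of the server can be chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We consider the observable model of Hassin, Nowik and Shaki, in which customers pay a travel cost proportional to their distance from the server. In their loss system the price of anarchy (PoA) tends to $d+1$ in a uniform $d$-dimensional city, and it can be arbitrarily large in other cities. We ask how far it can be reduced by choosing the location of the server, without tolls. A city is any integrable arrival density on Euclidean space $\R^d$, and we compare the best location under selfish behaviour with the best location under optimal control. For a loss system M/G/$k$/$k$ at one site we prove that the worst-case PoA is exactly $d+1$. One explicit site achieves this bound at all traffic levels, and Gaussian cities show that no choice of site guarantees more. If identical loss servers may be spread over several sites, then PoA is at most $7(d+1)$, whatever their number. For a single exponential server with a queue we prove that no choice of site gives a bound depending on $d$ alone. Let $\nu>2$ be the reward in units of the waiting cost of one service, and let $\varepsilon=\nu+1-\lceil\nu\rceil$. The worst-case PoA lies between $(d+1)(\nu-1)/\varepsilon$ and $4\pi d(\nu-1)/\varepsilon$, and it equals the lower bound when $\varepsilon\le 1/(30(d+1))$.

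\medskip
\noindent{\bf Keywords:} price of anarchy, travel costs, facility location, loss system, observable queue.

\section{Introduction}

The study of rational customers in queues begins with Naor \cite{N}. In his M/M/1 model identical customers see the queue and decide whether to join it. They ignore the delay that they cause to others, and so they join too often. The price of anarchy (PoA) is the factor by which optimal control would raise their total welfare. Gilboa-Freedman, Hassin and Kerner \cite{GHK} show that in Naor's model it is bounded if and only if the arrival rate does not exceed the service rate.

Larsen \cite{L} and Miller and Buckman \cite{MB} allow customers to differ in their valuations of service. Hassin, Nowik and Shaki \cite{HNS} derive such differences from geography: the server stands at the origin, customers at distance $y$ arrive with intensity $h(y)$, and travel is costly. Three of their findings are our starting point.
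\begin{itemize}
\item In a loss system serving a uniform $d$-dimensional city, PoA tends to $d+1$ as the distance that customers are willing to travel grows (Corollary 3.9 there).
\item For other intensities the limit can be arbitrarily large, and for $h(y)=e^y$ it is infinite (Examples 3.18).
\item With a queue, PoA is unbounded even in the uniform linear city (Theorem 4.1).
\end{itemize}

Moshkovitz, Nowik and Shaki \cite{MNS} study equilibrium and optimal strategies for two loss servers at given locations. Anily and Haviv \cite{AH} consider PoA for unobservable routing to loss servers. Castillo, Ingolfsson and Sim \cite{CIS} choose the locations and capacities of congested facilities under a social objective that includes travel and delay. We know of no earlier bound on PoA in the model of \cite{HNS} that is independent of both the traffic and the distribution of the population.

In this paper a planner chooses where the server stands, but cannot charge or reject customers. An intensity such as $e^y$ describes a server that is far from most of its customers, so one may hope that a better location removes much of the loss. We compare this planner with one who controls both location and admission, and determine how much of the loss must remain. Distances are Euclidean, and unless we say otherwise the total arrival rate is finite.

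We first consider a loss system with $k$ servers at one site and general service times. We prove that every city has a site at which selfish customers obtain at least $1/(d+1)$ of the largest welfare attainable at any site, and we construct cities in which no site does essentially better (Theorem \ref{Tloss}). Thus the values $2$ for the line and $3$ for the plane, found in \cite{HNS} as limits for uniform cities, are the exact worst cases over all cities and all parameters. The bound extends to infinite populations of subexponential growth. It fails for exponential growth, and it fails on trees. When identical servers may be spread over several sites we prove the bound $7(d+1)$ for every $k$ (Theorem \ref{Tmany}).

For an exponential server with a queue, PoA remains unbounded even at the best site. Let $r$ be the ratio of the largest to the smallest positive equilibrium threshold on the distance. We prove that the worst case over all cities is at least $(d+1)r$ and at most $4\pi dr$. It is exactly $(d+1)r$ when the smallest threshold is small enough compared with the next one, which is the regime of the example in \cite{HNS} (Theorem \ref{Tqueue}). For the other parameter values we do not determine the exact constant.

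The site that we use maximizes the population density smoothed by a cubic kernel. In Cheng's terminology for the mean shift procedure \cite{C}, this kernel is the ``shadow'' of the triangular kernel, which here is the benefit of a customer. What we exploit is its Laplacian, which compares the average benefit at a site with the average benefit in a uniform city.

\section{Model description}

The assumptions are those of \cite{HNS}, except that the whole city is specified and the servers can be placed.
\begin{enumerate}
\item A \emph{city} is a function $f\ge0$ on $\R^d$ with $0<\int f<\infty$. Customers arrive as a Poisson process in time and space, at rate $\int_Af$ from a region $A$.
\item There are $k$ identical servers, which may be placed anywhere in $\R^d$. Except in Section \ref{Smany} they share one site $z$.
\item Service times are independent and identically distributed with mean $1/\mu$. They are unknown at admission, and service is not interrupted.
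\item Service is worth $R$, time in the system costs $c_w>0$ per unit, and $\nu=R\mu/c_w>1$.
\item Travel takes no time and costs $c_t>0$ per unit of Euclidean distance.
\item A selfish customer observes the system and joins if his expected net benefit is nonnegative. There are no tolls.
\end{enumerate}

Welfare is the long-run expected net benefit per unit of time. Let $S^e(z)$ be the welfare of selfish customers, and let $S^*(z)$ be the supremum of the welfare over admission policies, which may use the customer's location and the history of the system. Define
$$PoA(f)=\frac{\sup_zS^*(z)}{\sup_zS^e(z)}.$$

We choose the units of time and money so that $\mu=c_t=1$. The unit of distance is still free. Put $x_e=(R\mu-c_w)/(c_t\mu)$, so that a customer at distance $s$ from an idle server gains $x_e-s$. Throughout, $N=d+1$, $a_+=\max(a,0)$, and $B(z,x)$ is the closed ball with centre $z$ and radius $x$. Denote
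$$\lambda(z,x)=\int_{B(z,x)}f(y)\,dy,\qquad G(z,x)=\int(x-|y-z|)_+f(y)\,dy=\int_0^x\lambda(z,s)\,ds.$$
If customers are willing to travel up to distance $x$, then $\lambda$ is the rate at which they join and $G$ is the rate at which they gain. We also need
$$H(z,x)=\int g\Big(\frac{y-z}{x}\Big)f(y)\,dy,\qquad g(y)=(1-|y|)_+^2(1+2|y|).$$
A bar denotes the supremum over all sites, as in $\bar G(x)=\sup_zG(z,x)$.

\begin{Rem}
For a fixed site $z$ this is the model of \cite{HNS} with intensity $h(s)=\partial\lambda(z,s)/\partial s$, and the price of anarchy studied there is $S^*(z)/S^e(z)$. At a site that maximizes $S^e$, that ratio is at most $PoA(f)$.
\end{Rem}

\section{A loss system}\label{Sloss}

In this section a customer who finds all $k$ servers busy is lost. A good site needs enough valuable demand, and it must not be crowded by customers who gain almost nothing. We first show that the two requirements can always be met together.

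\begin{Pro}\label{Plap}
The function $H(\cdot,x)$ is twice continuously differentiable, and
\begin{equation}\label{lap}
\Delta H=-\frac{6}{x^3}\,(NG-x\lambda),\qquad H\le\lambda,\qquad G\ge\frac89\,xH.
\end{equation}
\end{Pro}

\proof
By scaling we may take $x=1$. The gradient $\nabla g(y)=-6y(1-|y|)_+$ is Lipschitz. Hence the second derivatives of $g$ are bounded functions of compact support, and their convolutions with $f$ are continuous. For $s=|y|<1$ we have $g=1-3s^2+2s^3$, so
$$\Delta g=(-6+12s)+(d-1)(-6+6s)=-6\big(N(1-s)-1\big).$$
Integration against $f$ gives the identity. With $u=1-s$ we have $g=u^2(3-2u)\le1$ and $9u-8g=u(3-4u)^2\ge0$, which give the two inequalities.
\done

\begin{Pro}\label{Psup}
For every $x>0$,
$$x\bar\lambda\le2\pi d\,\bar G,\qquad\bar\lambda\le2N^2\bar H,\qquad\bar G\le\frac89\,Nx\bar H.$$
\end{Pro}

\proof
Again take $x=1$. Let $Z$ be a standard normal vector in $\R^d$, let $\tau>0$, and let $\psi\ge0$ be an integrable nonincreasing function of $|y|$. Then $\E\psi(y-\tau Z)$ is also a nonincreasing function of $|y|$ (Anderson \cite{A}). Averaging over the random site $z+\tau Z$ therefore gives, for every $z$,
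\begin{equation}\label{shift}
\sup_{z'}\int\psi(y-z')f(y)\,dy\ \ge\ \lambda(z,1)\,\E\psi(e_1-\tau Z),
\end{equation}
where $e_1$ is the first unit vector. Put $Q=1-|e_1-\tau Z|^2=2\tau Z_1-\tau^2|Z|^2$.

First take $\psi(y)=(1-|y|)_+\ge\frac12(1-|y|^2)_+$ and $\tau=2/(d\sqrt{2\pi})$. Then
$$\E Q_+\ge\E\big[Q\mathbf 1_{\{Z_1>0\}}\big]=\frac{2\tau}{\sqrt{2\pi}}-\frac{d\tau^2}{2}=\frac1{\pi d},$$
and (\ref{shift}) gives the first inequality.

Next take $\psi=g\ge\frac34(1-|y|^2)_+^2$ and $\tau=\sqrt{2\pi}/(2N)$. Then
$$\E\big[Q(Z_1)_+\big]=\tau-\frac{N\tau^2}{\sqrt{2\pi}}=\frac{\sqrt{2\pi}}{4N}.$$
Since $\E(Z_1)_+^2=\frac12$, the Cauchy--Schwarz inequality gives $\E Q_+^2\ge\pi/(4N^2)$. As $3\pi/16>1/2$, the second inequality follows.

For the third we claim that, with $u=1-|y|\in[0,1]$,
\begin{equation}\label{point}
9Nu\le4N^2g(y)+2.
\end{equation}
Put $v=Nu/2\ge u$. The claim reads $8v^2(3-2u)-9v+1\ge0$. If $v\le1$, the left side is at least $8v^2(3-2v)-9v+1=(1-v)(1-4v)^2\ge0$. If $v\ge1$, it is at least $(8v-1)(v-1)\ge0$. Integrating (\ref{point}) against $f$ over the unit ball around any site, we get $9NG\le4N^2H+2\lambda\le8N^2\bar H$.
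\done

Since $f$ is integrable, $H(z,x)\to0$ as $|z|\to\infty$, and so $H(\cdot,x)$ attains its maximum. We call a maximum point a \emph{central site} for the radius $x$.

\begin{Th}\label{Tcentral}
A central site $z_c$ for the radius $x$ satisfies
$$NG(z_c,x)\ge x\lambda(z_c,x)\qquad\text{and}\qquad NG(z_c,x)\ge\bar G(x).$$
\end{Th}

\proof
At a maximum point $\Delta H\le0$, which by (\ref{lap}) is the first inequality. By (\ref{lap}) and Proposition \ref{Psup}, $NG(z_c,x)\ge\frac89Nx\bar H(x)\ge\bar G(x)$.
\done

We turn to welfare. For the rest of this section take $x_e=1$, and omit the radius from the notation when it is $1$. In an M/G/$k$/$k$ system with offered load $a$, the blocking probability is
$$E_k(a)=\frac{a^k/k!}{\sum_{i=0}^ka^i/i!}$$
for every service distribution \cite{S}, and the throughput $C(a)=a(1-E_k(a))$ is concave in $a$ \cite{H}. Since $C\ge0$ and $C(0)=0$, it follows that $C(a)$ is nondecreasing and $C(a)/a$ is nonincreasing. Also $C(\infty)=k$. At a site with $\lambda(z)>0$, the equilibrium welfare is
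\begin{equation}\label{Se}
S^e(z)=G(z)\,\frac{C(\lambda(z))}{\lambda(z)}.
\end{equation}

\begin{Pro}\label{Popt}
For every site, $S^*(z)\le C(G(z))$.
\end{Pro}

\proof
Fix a policy and a radius $s$. We first show that the policy admits customers from $B(z,s)$ at a long-run rate of at most $C(\lambda(z,s))$. Service times are unknown at admission, so we may give the $n$th customer admitted from this ball the $n$th term of an i.i.d.\ sequence that is independent of the arrivals. Compare with an M/G/$k$/$k$ system that receives only the arrivals from the ball, admits whenever it can, and uses the same sequence.

Suppose that each of the first $n-1$ admissions to the comparison system is no later than the corresponding admission of the policy. When the policy makes its $n$th admission from the ball, at most $k-1$ of the earlier $n-1$ services are unfinished. The same is then true in the comparison system, which therefore makes its $n$th admission at that moment if it has not done so before. Induction gives the bound on the rate.

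A customer at $y$ gains at most $\int_0^1\mathbf 1_{\{|y-z|\le s\}}ds$ in expectation. Hence, by Jensen's inequality,
$$S^*(z)\le\int_0^1C(\lambda(z,s))\,ds\le C\Big(\int_0^1\lambda(z,s)\,ds\Big)=C(G(z)).$$
\done

For a lower bound we need a city in which every site is bad, including those on the outskirts.

\begin{Ex}\label{Egauss}\normalfont
For $\beta\ge0$ denote
$$U(\beta)=\frac{\int_{B(0,1)}(1-|y|)e^{\beta y_1}dy}{\int_{B(0,1)}e^{\beta y_1}dy}.$$
Then $U(0)=1/N$. For $\beta>0$, the average of $e^{\beta y_1}$ over the sphere $|y|=s$ equals that of $\cosh(\beta y_1)$, and so it increases strictly in $s$. Since $1-s$ decreases, $U(\beta)<1/N$. As $\beta\to\infty$ the weight concentrates at $e_1$, and $U(\beta)\to0$.

Now let $f(y)=be^{-\eta|y|^2}$ with $b,\eta>0$. Since $f(z+y)=f(z)e^{-\eta|y|^2}e^{-2\eta\langle z,y\rangle}$, we have for all $z$ and $x$, independently of $b$,
\begin{equation}\label{gauss}
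\frac{G(z,x)}{\lambda(z,x)}\le e^{\eta x^2}x\,U(2\eta|z|x)\le\frac{e^{\eta x^2}x}{N}.
\end{equation}
By (\ref{Se}), $S^e(z)\le ke^\eta/N$ at every site. On the other hand, admitting only customers within distance $\xi<1$ gives $S^*(0)\ge(1-\xi)C(\lambda(0,\xi))$, which tends to $(1-\xi)k$ as $b\to\infty$. Since $\xi>0$ is arbitrary,
$$\liminf_{b\to\infty}PoA(f)\ge e^{-\eta}(d+1).$$
\end{Ex}

\begin{Th}\label{Tloss}
In a loss system with $k$ servers at one site, a central site $z_c$ for the radius $x_e$ satisfies
$$\sup_zS^*(z)\le(d+1)\,S^e(z_c).$$
Moreover, for every $k$, every service distribution and all values of the parameters,
$$\sup_fPoA(f)=d+1.$$
\end{Th}

\proof
By Theorem \ref{Tcentral}, $\lambda(z_c)\le NG(z_c)$ and $\bar G\le NG(z_c)$. Hence by (\ref{Se}) and Proposition \ref{Popt},
\begin{equation}\label{main}
NS^e(z_c)=NG(z_c)\frac{C(\lambda(z_c))}{\lambda(z_c)}\ge C(NG(z_c))\ge C(\bar G)\ge\sup_zS^*(z).
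\end{equation}
Letting $\eta\to0$ in Example \ref{Egauss} gives the matching lower bound.
\done

Note that $z_c$ depends only on $x_e$ and on the shape of the city. It need not be moved when servers are added or when the demand is multiplied by a constant.

Most of \cite{HNS} concerns populations with an infinite total arrival rate. The bound holds for these as well, unless they grow too fast.

\begin{Co}\label{Cinf}
Let $f\ge0$ be locally integrable, with $\int_{B(0,\rho)}f=e^{o(\rho)}$ as $\rho\to\infty$. Then in the loss system at one site, $PoA(f)\le d+1$.
\end{Co}

\proof
The proofs of Propositions \ref{Plap}, \ref{Psup} and \ref{Popt} use only local integrability, if the suprema are allowed to be infinite. For small $\eta>0$ let $\phi(z)=\prod_i\cosh(\eta z_i)$. Then $\phi\ge1$ and $\Delta\phi=d\eta^2\phi$. By the growth assumption, $H/\phi$ attains a maximum $c_\eta$ at some point $z$, and $c_\eta\to\bar H$ as $\eta\to0$. The function $H-c_\eta\phi$ has a maximum at $z$, so at this point
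$$6(\lambda-NG)=\Delta H\le d\eta^2H\le d\eta^2\lambda.$$
Thus $\lambda\le NG/\theta$, where $\theta=1-d\eta^2/6$. Also $G\ge\frac89H\ge\frac89c_\eta$. As in (\ref{main}),
$$NS^e(z)\ge\theta\,C(NG(z)/\theta)\ge\theta\,C\big(\tfrac89Nc_\eta\big).$$
As $\eta\to0$ the right side tends to $C(\frac89N\bar H)\ge C(\bar G)\ge\sup S^*$.
\done

The following examples show that neither the growth condition nor the assumption on the geometry can be dropped.

\begin{Exs}\normalfont\hfill
\begin{itemize}
\item Let $f(y)=e^{\beta y_1}$ with $\beta>0$. Moving the site only multiplies the demand by a constant, which can be arbitrarily large. So $\sup S^*=k$ and $\sup S^e=kU(\beta)$. Hence $PoA(f)=1/U(\beta)$, which exceeds $d+1$ for every $\beta>0$ and is unbounded in $\beta$.

\item Replace $\R^d$ by a complete binary tree of depth $n$ with edges of length $1/n$. Customers arrive at rate $b$ at each leaf, and the site may be any point of any edge. A site at height $a$ above the leaves has no leaves within distance $s<a$, and $2^{\lfloor n(s+a)/2\rfloor}$ leaves within distance $s\in[a,1]$. Thus at every site
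$$\frac G\lambda\le\int_0^12^{1-n(1-s)/2}ds\le\frac4{n\ln2}.$$
At a leaf $S^*\to k$ as $b\to\infty$, and so $\liminf_{b\to\infty}PoA\ge(n\ln2)/4$.
\end{itemize}
\end{Exs}

\section{A loss system with several sites}\label{Smany}

Now each of the $k$ servers may have its own site. A selfish customer goes to a nearest idle server if it is within distance $x_e=1$, with ties broken by any fixed rule. The optimal policy may send him to any idle server or reject him. Both suprema in the definition of $PoA(f)$ are now over placements of the $k$ servers. The selfish system regenerates whenever it empties, so time averages exist, Poisson arrivals see them, and Little's law applies.

We select sites one at a time for the population that is not yet covered, as in the greedy method for covering problems \cite{CR}. The additional difficulty is that a customer whose own site is full may occupy a server elsewhere at almost no gain.

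\begin{Th}\label{Tmany}
For every city, every number of identical loss servers and every service distribution,
$$PoA(f)\le7(d+1).$$
\end{Th}

\proof
Put $f_1=f$. Let $z_i$ be a central site of $f_i$ for the radius $1$ (any point if $f_i=0$ almost everywhere), and obtain $f_{i+1}$ from $f_i$ by setting it to zero on $B(z_i,1)$. Denote
$$v_i=N\int(1-|y-z_i|)_+f_i(y)\,dy,\qquad V_\ell=v_1+\dots+v_\ell.$$
Apply Theorem \ref{Tcentral} to each $f_i$. It shows that the arrival rate from $D_\ell=\bigcup_{i\le\ell}B(z_i,1)$ is at most $V_\ell$. It also shows that the value of $\bar G$ for $f_{\ell+1}$ is at most $\min_{i\le\ell}v_i\le V_\ell/\ell$.

Under any placement and policy, a customer gains at most $1$ in expectation, and customers are served at rate at most $k$. Each server yields welfare at most $V_\ell/\ell$ from customers outside $D_\ell$. Hence
\begin{equation}\label{optmany}
\sup S^*\le\min\{k,\ V_\ell(1+k/\ell)\}.
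\end{equation}

Let $L=\lceil k/4\rceil$. For $\ell\le L$ we consider two placements.

In the first, assign a group of $n_i=\lceil3kv_i/(4V_\ell)\rceil$ servers to $z_i$ for each $i\le\ell$. This is possible because $\sum n_i<3k/4+L<k+1$. Put any remaining servers at $z_1$. Let $P_i$ be the fraction of time in which group $i$ has no idle server. Only customers from $D_\ell$ are served, so by Little's law $\sum n_iP_i\le V_\ell$. Thus $\sum v_iP_i\le4V_\ell^2/(3k)$. Whenever group $i$ has an idle server, a customer at $y\in B(z_i,1)$ gains at least $1-|y-z_i|$. Counting each customer in the first ball that contains him, we get
\begin{equation}\label{first}
NS^e\ge\sum_{i\le\ell}v_i(1-P_i)\ge V_\ell\Big(1-\frac{4V_\ell}{3k}\Big).
\end{equation}

In the second, put all the servers at $z_\ell$. The offered load $a$ is at most $V_\ell$. The mean number of busy servers is $a(1-E_k(a))\ge kE_k(a)$, so $1-E_k(a)\ge k/(k+a)$. Hence
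\begin{equation}\label{second}
NS^e\ge\frac{kv_\ell}{k+V_\ell}.
\end{equation}

If $V_L<k/5$, then (\ref{first}) gives $NS^e\ge\frac{11}{15}V_L$ and (\ref{optmany}) gives $\sup S^*\le5V_L$. This suffices, as $75/11<7$.

Otherwise let $\ell\le L$ be the first index with $V_\ell\ge k/5$. By (\ref{optmany}) it is enough to achieve $NS^e\ge k/7$. If $V_\ell\le k/2$, the right side of (\ref{first}), being concave in $V_\ell$, is at least $\min\{11k/75,\,k/6\}>k/7$. If $V_\ell>k/2$, then $v_\ell>V_\ell-k/5$, and the right side of (\ref{second}) exceeds $k/5$.
\done

The case $k=1$ of Theorem \ref{Tloss} shows that the linear dependence on $d$ is necessary. We do not claim that the factor $7$ is optimal.

\section{A system with a queue}

In this section there is one exponential server with an unlimited FCFS queue. We assume $\nu>2$, since otherwise nobody gains by waiting. A selfish customer who finds $n$ others joins if his distance is at most $x_n^e=(\nu-n-1)c_w/(c_t\mu)$. Denote
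$$J=\lceil\nu\rceil-2\ge1,\qquad\varepsilon=\nu+1-\lceil\nu\rceil\in(0,1],\qquad r=\frac{x_0^e}{x_J^e}=\frac{\nu-1}{\varepsilon}.$$
The last positive threshold is $x_J^e$, and we take it as the unit of distance. Say that the system is at \emph{level} $j$ when it holds $J-j$ customers. The threshold at level $j\in\{0,\dots,J\}$ is then $t_j=1+j/\varepsilon$, so that $t_0=1$, $t_1\ge2$ and $t_J=r$. At level $-1$ the joining rate is zero. We write $\lambda_j,G_j,H_j$ for $\lambda,G,H$ at the radius $t_j$.

The equilibrium probabilities $\pi_j$ of the levels satisfy $\pi_{j-1}=\lambda_j\pi_j$, and $S^e=\sum_{j=0}^J\pi_jG_j$. Since $0\le G_0\le\dots\le G_J$, conditioning on the level being at most $j$ cannot increase this average. Hence, at every site,
\begin{equation}\label{levels}
S^e\ge q_jG_j\quad(0\le j\le J),\qquad S^e\ge\frac{G_1+\lambda_1G_0}{1+\lambda_1+\lambda_1\lambda_0},
\end{equation}
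where $q_{-1}=1$ and $1/q_j=1+\lambda_j/q_{j-1}$. (If the condition has probability zero, then $\lambda_j=G_j=0$ and the bound is trivial.)

Under any policy a customer gains at most $r$. He gains a positive amount only if he is within distance $r$ and finds at most $J$ others. Up to any time, the number of such admissions exceeds the number of departures by at most $J+1$. Therefore
\begin{equation}\label{optq}
\sup S^*\le\min\{r,\bar G_J\}\le r\min\{1,\bar\lambda_J\}.
\end{equation}

\begin{Th}\label{Tqueue}
For one exponential server with a queue, and any parameters with $\nu>2$:
\begin{enumerate}
\item $(d+1)\,r\le\sup_fPoA(f)\le4\pi d\,r$.
\item For every city, $\limsup_{b\to\infty}PoA(bf)\le(d+1)\,r$, and no smaller bound holds for all cities.
\item If $\varepsilon\le1/(30(d+1))$, then $\sup_fPoA(f)=(d+1)\,r$.
\end{enumerate}
\end{Th}

\proof
\emph{The lower bounds.} Take the Gaussian city of Example \ref{Egauss}, with $\eta$ fixed. By the balance equations,
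$$S^e=\sum_{j=0}^J\pi_{j-1}\frac{G_j}{\lambda_j}.$$
By (\ref{gauss}) and $U(\infty)=0$, there is an $M$, independent of $b$, such that $G_j/\lambda_j\le1/N$ for all $j$ whenever $|z|\ge M$. At these sites $S^e\le1/N$. At the other sites $\lambda_0\to\infty$ uniformly as $b\to\infty$. Since
$$\sum_{j\ge0}\pi_j=\sum_{j\ge0}\frac{\pi_{j-1}}{\lambda_j}\le\frac1{\lambda_0},$$
we have there $S^e\le G_0/\lambda_0+r/\lambda_0\le e^\eta/N+r/\lambda_0$. Admitting only very close customers, and only to an empty system, shows as before that $\sup S^*\to r$. Thus
$$\liminf_{b\to\infty}PoA\big(be^{-\eta|y|^2}\big)\ge e^{-\eta}Nr.$$
Letting $\eta\to0$ proves the lower bounds in all three parts.

\medskip
\emph{The upper bound in part 2.} At a central site for the radius $1$, Theorem \ref{Tcentral} and (\ref{levels}) give $S^e\ge G_0/(1+NG_0)$. When $f$ is multiplied by $b\to\infty$ this tends to $1/N$, while $\sup S^*\le r$.

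\medskip
\emph{The upper bound in part 1.} Let $w=\sup S^e$. Define $p_{-1}=1$ and $1/p_j=1+\bar\lambda_j/p_{j-1}$. By induction $q_j\ge p_j$ at every site, and so $w\ge p_j\bar G_j$. With Proposition \ref{Psup} this gives
\begin{equation}\label{rec}
p_{j-1}(1-p_j)=p_j\bar\lambda_j\le\frac{2\pi d\,w}{t_j}.
\end{equation}
If $4\pi dw\ge1$, we are done by (\ref{optq}). Otherwise (\ref{rec}) gives $p_0\ge\frac12$, and $p_{j-1}(1-p_j)\le\frac14$ for $j\ge1$. By induction $p_j\ge\frac12$ for all $j$. Then (\ref{rec}) gives $\bar\lambda_J\le4\pi dw$, and we are again done by (\ref{optq}).

\medskip
\emph{The upper bound in part 3.} Here $t:=t_1\ge30N$. If $Nw\ge1$ we are done, so assume $Nw<1$.

It suffices to prove that $\bar\lambda_1<1$. Indeed, in that case $\bar\lambda_0<1$, so $p_0\ge\frac12$. For $j\ge1$ the right side of (\ref{rec}) is at most $2\pi/t\le\frac14$. As before $p_J\ge\frac12$, hence $\bar\lambda_J\le4\pi dw/t\le Nw$, and (\ref{optq}) gives $\sup S^*\le Nrw$.

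Suppose then that $\bar\lambda_1\ge1$. Denote $T=NG_0-\lambda_0=-\frac16\Delta H_0$. Since $NS^e<1$, (\ref{levels}) shows that at every site
\begin{equation}\label{bad}
T\le1,\qquad NG_1\le1+\lambda_1(1-T).
\end{equation}
We reach a contradiction in each of two cases.

\medskip
\emph{Case 1: $\bar H_0\le t^3/(8N^2)$.} Put $c=2\bar H_0/\bar H_1$, and consider a site that maximizes $H_0+cH_1$. The maximum is at least $c\bar H_1=2\bar H_0$, so at this site $H_1\ge\bar H_1/2$. By Propositions \ref{Plap} and \ref{Psup},
\begin{equation}\label{big}
NG_1\ge\frac49\,Nt\bar H_1\ge\frac{2t}{9N}\,\bar\lambda_1>4\bar\lambda_1.
\end{equation}
At the same site $\Delta H_0+c\Delta H_1\le0$, so (\ref{lap}) gives $-T\le cNG_1/t^3$. By Proposition \ref{Psup}, $c\bar\lambda_1\le4N^2\bar H_0\le t^3/2$. Substituting in (\ref{bad}),
$$NG_1\le1+\bar\lambda_1+\tfrac12NG_1.$$
Hence $NG_1\le2+2\bar\lambda_1\le4\bar\lambda_1$, contrary to (\ref{big}).

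\medskip
\emph{Case 2: $\bar H_0>t^3/(8N^2)$.} Let $z$ maximize $H_0$. Then $T(z)\ge0$ and $\lambda_1(z)\ge\bar H_0>1$. By (\ref{bad}), $NG_1(z)\le2\lambda_1(z)$, and so
\begin{equation}\label{small}
G_1(z)\le\lambda_1(z).
\end{equation}
We show that too much of the population lies well inside $B(z,t)$ for this to hold.

Since $T\le1$ everywhere, the function $H_0(y)+3|y-z|^2/d$ is subharmonic. By the mean value inequality, for $\rho\le t$ the average of $H_0$ over $B(z,\rho)$ is at least
$$\bar H_0-\frac{3\rho^2}{d+2}\ge\Big(1-\frac{24N}{t}\Big)\bar H_0\ge\frac15\bar H_0.$$
Its average over any ball is at most $\bar H_0$. Let $\gamma=\int g$. Since $g$ is supported on the unit ball, Fubini's theorem gives, for $\rho>1$,
$$\gamma\,\lambda(z,\rho-1)\le\int_{B(z,\rho)}H_0(y)\,dy\le\gamma\,\lambda(z,\rho+1).$$
Use the right inequality with $\rho=t-9$ and the left one with $\rho=t+1$:
$$\frac{\lambda(z,t-8)}{\lambda(z,t)}\ge\frac15\Big(\frac{t-9}{t+1}\Big)^d\ge\frac15\Big(1-\frac{10d}{t+1}\Big)\ge\frac2{15}.$$
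Therefore $G_1(z)\ge8\lambda(z,t-8)\ge\frac{16}{15}\lambda_1(z)$, contrary to (\ref{small}).
\done

\begin{Ex}\normalfont
The proof of Theorem 4.1 in \cite{HNS} uses a linear city and $\nu=(2s-1)/(s-1)$ with $s\to\infty$. For these parameters $\varepsilon=1/(s-1)$ and $r=s$. By part 3, for every $s\ge61$ the worst-case price of anarchy over all linear cities, with the server optimally placed, is exactly $2s$.
\end{Ex}

A bound that does not depend on $\nu$ is restored if the planner may also close the waiting room.

\begin{Co}
In every city, a single exponential server with no waiting room, placed at a central site for the radius $x_e$, gives selfish customers at least $1/(2(d+1))$ of the optimal welfare of the system with a queue, at any site.
\end{Co}

\proof
Return to the unit $x_e=1$. For $k=1$ we have $C(a)=a/(1+a)\ge\frac12\min\{1,a\}$. By (\ref{main}), the loss system yields at least $\min\{1,\bar G(1)\}/(2N)$. By (\ref{optq}), the system with a queue yields at most $\min\{1,\bar G(1)\}$.
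\done

\end{document}
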